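# Classification Under Local Differential Privacy with Minimax Optimal Model Reversal and Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy (LDP), a server can build any number of weak classifiers from perturbed records, but it must query further clients to learn how to combine them. Qin and Bai (2026) combine them by model reversal and model averaging. Their excess risk bound gives no rate and contains a total variation term that does not decrease with the sample size. We prove a finite-sample oracle inequality without this term, valid for every data distribution, and a lower bound for all interactive protocols. Our procedure (1) collects randomized bits about residuals, (2) reverses and averages classifiers drawn in layers of different sizes, and (3) learns an unknown monotone link. If the class probability is a monotone Lipschitz function of an average spread over $B_0$ of $B$ classifiers, the minimax excess risk with $n$ clients is of order
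$$\min\Big\{\big(B/(n\varepsilon^2)\big)^{1/4},\ \big(B/(B_0n\varepsilon^2)\big)^{1/6}\Big\}$$
for $\varepsilon\le1$ and $B/B_0\le n\varepsilon^2\le B^3$. For weights bounded in Rényi divergence, the rate has a phase transition at order $4/3$. A Kullback–Leibler bound permits only a logarithmic rate. We also obtain minimax rates for functional data classification.

## 1 Introduction

Local differential privacy (LDP; Kasiviswanathan et al., 2011) protects clients who do not trust the party collecting their data. Every message is randomized before it leaves the client. We use the most permissive form of the model, in which the server may question clients in any order and any number of times (Joseph et al., 2019; Duchi and Rogers, 2019).

**Definition 1 ($\varepsilon$-LDP protocol).** Clients $1,\dots,n$ hold records $x_1,\dots,x_n$. A client's messages depend only on its record, its private coins and earlier messages. The transcript $\tau$, which includes the server's coins, thus has a density $\phi_0(\tau)\prod_{i=1}^n\phi_i(\tau,x_i)$. The protocol is $\varepsilon$-LDP if $\phi_i(\tau,x)\le e^{\varepsilon}\phi_i(\tau,x')$ for all $i,\tau,x,x'$. Its output is a function of $\tau$.

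Classifiers trained on randomized records are often poor. Qin and Bai (2026) therefore train $B$ of them and estimate their accuracies from privatized bits. They reverse those that are worse than chance and average the $B_0$ that pass a cutoff. For the resulting classifier $f^\dagger$, their main theorem states that, when $B_0/B\to0$,
$$\limsup_{B\to\infty}L_P(f^\dagger,h^*)\le L_{P^{(\varepsilon)}}(f^\dagger,h^{*(\varepsilon)})+\tfrac34 d_{\rm TV}(P_Z,P_Z^{(\varepsilon)})+2\,\mathbb E\big[|\eta(Z)-\tfrac12|+\tfrac12-r_{Z,1}\big]\tag{1}$$
in probability. Here $L$ is the excess risk, $P$ and $P^{(\varepsilon)}$ are the clean and perturbed distributions, and $\eta$ is the class probability. The number $r_{z,1}$ is the best accuracy of a weak classifier at the point $z$, and $d_{\rm TV}$ is normalized to lie in $[0,2]$.

This bound leaves two problems open.

- **It does not tend to zero.** Their Laplace mechanism with budget $\varepsilon_z$ keeps a feature vector inside $[-1,1]^d$ with probability at most $(\varepsilon_z/2d)^d$. For $d\ge2$ and $\varepsilon_z\le d$, the middle term of (1) is therefore at least $9/8$, and the other terms are nonnegative.
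- **It does not count clients.** It does not say how many are needed as $B\to\infty$ and $B_0/B\to0$, or whether another protocol would need fewer.

We address both. Our output is again a weighted average of reversed classifiers, now with an intercept, but its weights are learned sequentially. Our contributions are as follows.

1. **An oracle inequality.** For every distribution, Theorem 2 bounds the excess risk by the approximation error of the best weighted average plus an explicit remainder. The ensemble may be infinite, and the link between score and class probability is unknown. For $\varepsilon\le1$, each client sends one bit.
2. **A lower bound.** Theorem 3 applies to every $\varepsilon$-LDP protocol. For any tail behavior of the weights, it matches the number of clients in Theorem 2 up to a logarithmic factor. In the setting of $B_0$ out of $B$ classifiers, it matches up to an absolute constant.
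3. **A critical order $4/3$.** Let the weights have Rényi divergence of order $r$ at most $\log K$ from the law of the weak classifiers. For Lipschitz links and $\varepsilon\le1$, the minimax excess risk is of order
$$\Big(\frac{K}{n\varepsilon^2}\Big)^{1/6}\ \text{ if } r>\tfrac43,\qquad \Big(\frac{K}{n\varepsilon^2}\Big)^{\frac{r-1}{3r-2}}\ \text{ if } 1<r<\tfrac43 .$$

Section 2 discusses earlier work, Section 3 describes the procedure, and Section 4 states the bounds. Section 5 treats functional data, and Section 6 lists what remains open. All proofs are in Appendix A.

## 2 Related work

We first describe the closest guarantees and then the origins of our tools.

**Supervised Learning Under LDP.** Private mirror descent minimizes a convex risk over the $\ell_1$ ball in $\mathbb R^B$ with error $O(\sqrt{B\log B/(n\varepsilon^2)})$ (Duchi et al., 2014). For a known logistic link, this gives excess misclassification risk $O((B\log B/(n\varepsilon^2))^{1/4})$, which is uninformative once $B\ge n\varepsilon^2$. Zheng et al. (2017) use random projections and random features to reduce dimension.

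The closest dimension-free result is that of Chen and Rakhlin (2025). For well-specified linear regression on a Euclidean ball, they obtain a near-optimal squared error of order $(n\varepsilon^2)^{-1/3}$, up to logarithms. Our exponent $1/6$ corresponds to theirs when the link is the identity and the weights are bounded in $L^2$, and we do not claim it as new in that case. What is new is the optimal dependence on $K$, the transition at $4/3$, and the treatment of unknown links of any modulus of continuity. Section 4 shows that bounds using only an $L^2$ norm cannot give this dependence on $K$.

**Classification Under LDP.** Berrett and Butucea (2019) and Ma and Yang (2024) establish minimax rates for Hölder class probabilities in fixed dimension. Györfi et al. (2026) consider predictors in metric spaces. Edmonds et al. (2022) characterize non-interactive agnostic learning up to logarithmic factors, and Wang and Chang (2020) propose a locally private boosting method. These works do not give minimax rates for averaging an ensemble.

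**Aggregation and Monotone Links.** Without privacy, optimal aggregation rates are classical (Tsybakov, 2003), and the cost of reweighting an ensemble is controlled by a Kullback–Leibler divergence (McAllester, 1999; Catoni, 2007). Kalai and Sastry (2009) and Kakade et al. (2011) learn unknown monotone links. We use the observation of Gollakota et al. (2023) that it suffices to have calibrated predictions whose residuals are uncorrelated with the features. Enforcing this online with threshold tests follows Okoroafor et al. (2025) and the defensive forecasting of Vovk et al. (2005).

**Sampling, Bandits and Lower Bounds.** Approximating an average by a random sample is Maurey's method (Pisier, 1981; Rahimi and Recht, 2008). Our update is the Tsallis-entropy bandit update (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). The lower bound uses the Hellinger inequality of Jayram (2009), as do Braverman et al. (2016) and Duchi and Rogers (2019). It also adapts the sub-Gaussian score argument of Acharya et al. (2023). We prove each of these tools in the form we need.

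## 3 Privacy-Preserving Classification under LDP

This section defines the averages with which we compete and constructs the classifier.

### 3.1 Data and Notation

The $n$ clients hold independent copies of $(Z,Y)\sim P$, with $Z\in\mathcal Z$ and $Y\in\{-1,1\}$. Put $m(z)=\mathbb E[Y\mid Z=z]=2\eta(z)-1$, and let $h^*=\operatorname{sign}m$ be the Bayes classifier. The excess risk of a classifier $h$ is
$$L_P(h,h^*)=\mathbb E\big[|m(Z)|\,I\{h(Z)\ne h^*(Z)\}\big]=\tfrac12\mathbb E\big[|m(Z)|-m(Z)h(Z)\big].$$
We write $\|\cdot\|_P$ for the norm of $L^2(P_Z)$, $\operatorname{clip}$ for projection onto $[-1,1]$, and
$$n_\varepsilon=n\min\{\varepsilon,\varepsilon^2\}.$$
The letter $C$ denotes absolute constants.

An *ensemble* is a jointly measurable family of weak classifiers $f^{(b)}:\mathcal Z\to[-1,1]$ with a probability law $\Pi$ on the index $b$. It has size $B$ if $\Pi$ is uniform on $\{1,\dots,B\}$. Any ensemble may be treated as having size $B=\infty$.

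In the setting of Qin and Bai, $\Pi$ is the law of a classifier fitted to a random subsample of the perturbed training records. Those records come from separate clients, and we condition on them. Drawing from $\Pi$ costs no privacy.

For a weight function $\omega$ with $\|\omega\|_1=\int|\omega|\,d\Pi\le1$, let
$$f_\omega(z)=\int\omega(b)f^{(b)}(z)\,d\Pi(b).$$
A negative weight is a model reversal. In a finite ensemble, classifier $b$ has coefficient $\omega(b)/B$.

A *modulus* is a continuous, concave, nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(1)\ge1$. A *$\psi$-link* is a nondecreasing $u:[-1,1]\to[-1,1]$ with $|u(x)-u(x')|\le\psi(|x-x'|)$. Logistic and probit models with any intercept have such links, with $\psi$ linear.

### 3.2 Measure of Complexity

An average is hard to learn when its weight sits on classifiers that $\Pi$ rarely produces. A *profile* is a nonincreasing function $T:(0,1]\to[1,\infty)$, and we set
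$$\mathcal W(T)=\Big\{\omega:\ \|\omega\|_1\le1,\ \ \int|\omega|\,I\{|\omega|>T(a)\}\,d\Pi\le a\ \text{ for all }a\in(0,1]\Big\}.$$
Every weight function has some profile. By Markov's inequality, the following constraints give the profiles shown, where $K\ge1$ and $q=r/(r-1)$.

| Constraint, with $\lVert\omega\rVert_1\le1$ | Meaning | Profile $T(a)$ |
|---|---|---|
| $\lvert\omega\rvert\le B/B_0$ | no coefficient exceeds $1/B_0$ | $B/B_0$ |
| $\int\lvert\omega\rvert^r d\Pi\le K^{r-1}$ | Rényi divergence of order $r$ at most $\log K$ | $Ka^{1-q}$ |
| $\int\lvert\omega\rvert\log_+\lvert\omega\rvert\,d\Pi\le\Lambda$ | Kullback–Leibler divergence $O(\Lambda)$ | $e^{\Lambda/a}$ |

Fix a resolution $t\in(0,1]$ with $t\ge B^{-1/2}$. Let $J=\lfloor\log_2(1/t)\rfloor$ and $a_j=2^{-j}$, so that $t\le a_J<2t$. For $j=0,\dots,J$, define
$$V_j=\frac{a_j^2}{t^2}\min\Big\{B,\frac{a_jT(a_j)}{t^2}\Big\},\qquad V=\Big(\sum_{j=0}^JV_j^{1/5}\Big)^5 .\tag{2}$$
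Then $V_0\ge t^{-4}$ and
$$\max_jV_j\le V\le(J+1)^5\max_jV_j.\tag{3}$$

### 3.3 Evaluation of Utility

Let $\hat m:\mathcal Z\to[-1,1]$ be the server's current estimate of $m$. We measure the utility of a *test* $e:\mathcal Z\to[-1,1]$ by its correlation with the residual,
$$\gamma(e)=\mathbb E\big[(Y-\hat m(Z))e(Z)\big].$$
When $\hat m=0$ and $e$ is a binary classifier, $(1+\gamma(e))/2$ is the accuracy estimated by Qin and Bai.

To evaluate $e$, a client draws a bit that equals $1$ with probability $\frac12-\frac14(Y-\hat m(Z))e(Z)$. It reports this bit by randomized response (Warner, 1965) with budget $\varepsilon/H$, where $H=\lceil\varepsilon\rceil$. The report $R\in\{0,1\}$ satisfies
$$\mathbb ER=\frac12-\frac\kappa4\gamma(e),\qquad\kappa=\tanh\frac{\varepsilon}{2H}.\tag{4}$$
Each client evaluates $H$ tests, so its reports together are $\varepsilon$-LDP.

### 3.4 Model Reversal and Model Averaging

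The server keeps layers $j=0,\dots,J$ of weak classifiers and one further layer $\star$ for the link. They are queried with probabilities $\pi_j=\frac12(V_j/V)^{1/5}$ and $\pi_\star=\frac12$.

**Model Reversal.** Let $M_j=\lceil a_jT(a_j)/(\pi_jt)^2\rceil$. Layer $j$ contains $M_j$ independent draws from $\Pi$ if $M_j<B$, and the whole ensemble otherwise. Its tests are these classifiers and their negatives, listed with multiplicity.

**Model Averaging.** Each layer $j$ carries a probability vector $x_j$ on its tests. The current score is
$$g(z)=\sum_{j=0}^J2a_j\sum_{e}x_{j,e}\,e(z)\in(-4,4).$$
Later layers have smaller total weight, so they can be searched more coarsely.

**Link Estimation.** Let $G=\lceil t^{-2}\rceil$. Layer $\star$ carries a positive probability vector $v=(v_{-G},\dots,v_G)$. Cut $[-4,4)$ into consecutive half-open intervals of lengths $8v_l$, with midpoints $\mu_l$. Set $\hat m(z)=l/G$ when $g(z)$ lies in the $l$th interval. The tests of this layer are $-\chi_l$, where
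$$\chi_l(z)=\operatorname{clip}\Big(\frac{g(z)-\mu_l}{4v_l}\Big).$$
We have $\chi_l(z)=1$ for $l<G\hat m(z)$ and $\chi_l(z)=-1$ for $l>G\hat m(z)$. Since $\mu_l=4\sum_{l'<l}v_{l'}-4\sum_{l'>l}v_{l'}$, it follows that
$$4\sum_lv_l\chi_l(z)=g(z).\tag{5}$$

### 3.5 The Complete Procedure

**Algorithm 1.** The inputs are the ensemble, $T$, $t$, $n$ and $\varepsilon$.

1. Draw the layers. Initialize $x_0,\dots,x_J$ and $x_\star=v$ as uniform vectors.
2. For each client $i=1,\dots,n$:
   - Form $g$, $\hat m$ and the $\chi_l$ from the current vectors.
   - Independently $H$ times, choose a layer $j\in\{0,\dots,J,\star\}$ with probability $\pi_j$ and a test from $x_j$. Collect the client's $H$ reports.
   - For each test $e$ of each layer $j$, let $\hat\ell_e$ be the sum of the reports on $e$ divided by $H\pi_jx_{j,e}$.
   - With $\lambda_j=\sqrt{H\pi_j/n}$, update
   $$x_{j,e}\leftarrow\big(x_{j,e}^{-1/2}+\lambda_j\hat\ell_e-\nu_j\big)^{-2}.$$
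   Here $\nu_j$ is the unique number for which all the brackets are positive and the new entries sum to one.
3. Choose one of the $n$ rounds uniformly at random. Return $\hat h=\operatorname{sign}(g-\mu_0)$ and $\hat m$ as formed in that round.

The algorithm uses neither the link nor its modulus.

## 4 Theoretical Guarantees for Classification under LDP

We begin with the oracle inequality.

**Theorem 2.** Let $T$ be a profile, and let $t\in(0,1]$ satisfy $t\ge B^{-1/2}$ and $\varepsilon^2t\le1$. Algorithm 1 is $\varepsilon$-LDP. Let $P$ be any distribution, and let $m=u\circ F$ be any representation with $F:\mathcal Z\to[-1,1]$ and $u$ a $\psi$-link. Then
$$\mathbb EL_P(\hat h,h^*)\le\mathbb E|m(Z)-\hat m(Z)|\le C\Big\{\inf_{\omega\in\mathcal W(T)}\psi\big(\|F-f_\omega\|_P\big)+\psi(t)+\sqrt{\frac V{n_\varepsilon}}\Big\}.$$

A representation always exists, since we may take $F=m$ and $u(x)=\psi(x)=x$. The theorem therefore places no assumption on $P$. The first two terms of (1) have no counterpart here. The training noise matters only through the ensemble it produces.

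Our approximation term differs from the last term of (1), and the two are not comparable in general. That last term could not serve alone. It vanishes for the ensemble consisting of the two constant classifiers, although every average of that ensemble is constant.

No guarantee for $f^\dagger$ need be given up. For $\varepsilon\le1$, another $n$ clients can estimate the accuracies of $\hat h$ and $f^\dagger$ by (4), without bias and with variance $O(1/n_\varepsilon)$. Keeping the apparent winner attains the smaller of their expected risks up to $C/\sqrt{n_\varepsilon}$.

The next theorem shows that the remainder in Theorem 2 is needed even without approximation error.

**Theorem 3.** Let $T$ be a profile, $\psi$ a modulus, $t\in(0,1]$ with $t\ge B^{-1/2}$, and $j\in\{0,\dots,J\}$. There is an ensemble of size $B$, consisting of binary classifiers, with the following property. For every $\varepsilon>0$ and every $\varepsilon$-LDP protocol with $n$ clients and any classifier $\hat h$ as output, there is a distribution $P$ with
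$$\mathbb EL_P(\hat h,h^*)\ge2^{-12}\min\Big\{1,\ \psi(t),\ \sqrt{\frac{V_j}{n_\varepsilon}}\Big\}.$$
Under $P$ we have $m=u\circ f_\omega$, where $u$ is a $\psi$-link, $\|\omega\|_1\le a_j$ and $\|\omega\|_\infty\le T(a_j)$. In particular, $\omega\in\mathcal W(T)$. The bound holds even if $u$ and $P_Z$ are known.

To compare the two theorems, let $\alpha=\psi(t)\le1$. Excess risk $C\alpha$ is attained once $n_\varepsilon\ge V/\alpha^2$. Excess risk $2^{-12}\alpha$ is unavoidable while $n_\varepsilon\le\max_jV_j/\alpha^2$. By (3), these thresholds differ by at most $(J+1)^5$. They differ by a constant when the $V_j$ decay geometrically away from their maximum.

For explicit rates, take $\psi(x)=x^s$ with $0<s\le1$. Given a class of weights, define
$$\mathfrak R=\sup_{\text{ensembles of size }B}\ \ \inf_{\varepsilon\text{-LDP protocols}}\ \ \sup_P\ \mathbb EL_P(\hat h,h^*).$$
The inner supremum is over all $P$ with $m=u\circ f_\omega$ for some $\psi$-link $u$ and some $\omega$ in the class.

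**Corollary 4.** Let $\varepsilon\le1$, $1\le B_0\le B<\infty$ and $B/B_0\le n\varepsilon^2\le B^{s+2}$. For the averages $\sum_bw_bf^{(b)}$ with $\sum_b|w_b|\le1$ and $\max_b|w_b|\le1/B_0$,
$$\mathfrak R\asymp\min\Big\{\Big(\frac B{n\varepsilon^2}\Big)^{\frac s{2s+2}},\ \Big(\frac B{B_0\,n\varepsilon^2}\Big)^{\frac s{2s+4}}\Big\},$$
with absolute constants.

This quantifies the regime $B_0/B\to0$ of (1). Within the stated range, uniform consistency is possible exactly when $n\varepsilon^2B_0/B\to\infty$, however large $B$ is. For $s=1$, the first term removes the logarithm from the rate obtained through Duchi et al. (2014) and allows an unknown link. The second term can be polynomially smaller.

**Corollary 5.** Let $\varepsilon\le1$, $B=\infty$ and $\|\omega\|_1\le1$.

1. Let $1<r<\infty$, $q=r/(r-1)$ and $1\le K\le n\varepsilon^2$. For the class $\int|\omega|^rd\Pi\le K^{r-1}$ with $r\ne4/3$,
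$$\mathfrak R\asymp\Big(\frac K{n\varepsilon^2}\Big)^{\frac{s}{2s+\max\{4,q\}}},$$
with constants depending only on $r$. For $r=4/3$, the lower bound still holds, and the upper bound holds with an extra factor $\log^{5/2}(en\varepsilon^2/K)$.
2. Let $1\le\Lambda\le\frac12\log(n\varepsilon^2)$. For the class $\int|\omega|\log_+|\omega|\,d\Pi\le\Lambda$,
$$\mathfrak R\asymp\Big(\frac{\Lambda}{\log(n\varepsilon^2)}\Big)^s.$$

A heuristic count explains the order $4/3$. Suppose weight $a$ is spread evenly over a fraction $p$ of the ensemble. Reproducing this component at resolution $t$ takes $(a/t)^2$ of its members, and finding each one means screening $1/p$ candidates. Screening a candidate costs $(a/t)^2/(\varepsilon\psi(t))^2$ clients. The total is proportional to $a^4/p$, which equals $\|\omega\|_{4/3}^4$.

The $L^2$ norm does not capture this cost. Apply Theorem 3 with $T\equiv1$, $\psi(x)=\sqrt Kx$, $j=0$ and $t=(Kn_\varepsilon)^{-1/6}$, and then multiply the weights by $\sqrt K$. It follows that a guarantee for $1$-Lipschitz links that uses only $\|\omega\|_2^2\le K$ cannot be of smaller order than $\min\{1,(K^2/n_\varepsilon)^{1/6}\}$. Corollary 5, which also uses $\|\omega\|_1\le1$, gives $(K/n_\varepsilon)^{1/6}$. It thus needs fewer clients by a factor $K$.

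Finally, the inputs $T$ and $t$ can be removed at a logarithmic cost.

**Corollary 6.** Let $\varepsilon\le1$ and $n\varepsilon^2\ge3$. There is an $\varepsilon$-LDP protocol that depends only on the ensemble, $n$ and $\varepsilon$, uses one bit per client, and satisfies
$$\mathbb EL_P(\hat h,h^*)\le C\Big\{\psi\big(\|F-f_\omega\|_P\big)+\psi(t)+\frac{\max\{1,\|\omega\|_{4/3}^2\}}{t^2}\sqrt{\frac{\log^7(n\varepsilon^2)}{n\varepsilon^2}}\Big\}$$
for all $P,\psi,u,F$ as in Theorem 2, all $\|\omega\|_1\le1$ and all $t\in(0,1]$. If the functions $f_\omega$ with bounded $\omega$ span a dense subspace of $L^2(P_Z)$, then $\mathbb EL_P(\hat h,h^*)\to0$ as $n\varepsilon^2\to\infty$.

## 5 Functional Data Classification under LDP

Let each client hold a right-continuous curve $X:[0,1)\to[-1,1]$ and a label with
$$\mathbb E[Y\mid X]=u\Big(\int_0^1X(b)\beta(b)\,db\Big).\tag{6}$$
The functional logistic model used by Qin and Bai has this form, with the intercept absorbed into $u$.

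Model (6) is an infinite ensemble. The weak classifiers are the evaluations $f^{(b)}(X)=X(b)$, the law $\Pi$ is Lebesgue measure, and the weight function is $\beta$. Algorithm 1 then reads each curve at finitely many random times and needs no basis expansion.

**Corollary 7.** Let $\varepsilon\le1$, $n\varepsilon^2\ge1$ and $1<r<\infty$. Consider model (6) with an arbitrary law for $X$, an unknown nondecreasing $1$-Lipschitz link, and $\|\beta\|_{L^r}\le1$. The minimax excess risk over all $\varepsilon$-LDP protocols is of order
$$(n\varepsilon^2)^{-1/6}\ \text{ if }r>\tfrac43,\qquad(n\varepsilon^2)^{-\frac{r-1}{3r-2}}\ \text{ if }r<\tfrac43 .$$

These rates assume no smoothness of the curves or of the slope.

## 6 Conclusion

We have given an oracle inequality for reversed and averaged classifiers under LDP that contains no discrepancy between the clean and perturbed distributions. With the lower bound, it determines the minimax excess risk for large and infinite ensembles and identifies $4/3$ as the critical Rényi order.

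Three questions remain. The bounds differ by a logarithmic factor at $r=4/3$. We do not determine the rate at resolutions $t<B^{-1/2}$, where the ensemble is small relative to the sample. Our evaluation is also sequential, whereas that of Qin and Bai takes one round, and we have not studied how few rounds suffice.

## Appendix A Theoretical Analysis

### A.1 The upper bound

Below, $x_j$, $\gamma$, $g$, $\hat m$ and $\chi_l$ refer to the random round chosen in Step 3 unless stated otherwise. We view $\gamma$ as a vector indexed by the tests of a layer. Let $N_j$ be the number of tests in layer $j$. By construction,
$$\frac1t\le N_j\le\frac{4t^2V_j}{a_j^2\pi_j^2}\quad(0\le j\le J),\qquad\frac1t\le N_\star\le\frac5{t^2}.\tag{7}$$

**Lemma 8.** Assume $\varepsilon^2t\le1$ and condition on the classifiers drawn in Step 1. For every layer $j\in\{0,\dots,J,\star\}$ and every fixed probability vector $x^*$ on its tests,
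$$\mathbb E\langle x^*-x_j,\gamma\rangle\le100\sqrt{\frac{N_j}{\pi_jn_\varepsilon}}.$$

**Proof.** Drop the index $j$. The Bregman divergence of $-2\sum_e\sqrt{x_e}$ is
$$D(x,y)=\sum_e(\sqrt{x_e}-\sqrt{y_e})^2/\sqrt{y_e}.$$
Let $x$ and $x'$ be the vectors before and after one update. Since $(x'_e)^{-1/2}-x_e^{-1/2}=\lambda\hat\ell_e-\nu$, the three-point identity gives
$$\lambda\langle\hat\ell,x'-x^*\rangle=D(x^*,x)-D(x^*,x')-D(x',x).$$
Put $\delta_e=\sqrt{x_e}-\sqrt{x'_e}$, so that $x_e-x'_e\le2\sqrt{x_e}\,\delta_e$. As $\hat\ell_e\ge0$,
$$\lambda\langle\hat\ell,x-x'\rangle-D(x',x)\le\sum_e\Big(2\lambda\hat\ell_e\sqrt{x_e}\,\delta_e-\frac{\delta_e^2}{\sqrt{x_e}}\Big)\le\lambda^2\sum_ex_e^{3/2}\hat\ell_e^2 .$$

Given the past, the number of reports on $e$ is binomial with parameters $H$ and $\pi x_e$. Hence $\mathbb E\hat\ell_e^2\le1+1/(H\pi x_e)$. By (7), $H\le2t^{-1/2}\le2\sqrt N$, and so
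$$\mathbb E\sum_ex_e^{3/2}\hat\ell_e^2\le1+\frac{\sqrt N}{H\pi}\le\frac{3\sqrt N}{H\pi}.$$
By (4), the conditional mean of $\langle\hat\ell,x-x^*\rangle$ is $\frac\kappa4\langle x^*-x,\gamma\rangle$. For the uniform initial vector, $D(x^*,x)\le2\sqrt N$. Summing over the rounds gives
$$\frac{\kappa n}4\,\mathbb E\langle x^*-x,\gamma\rangle\le\frac{2\sqrt N}\lambda+\frac{3\lambda n\sqrt N}{H\pi}=5\sqrt{\frac{nN}{H\pi}}.$$
Finally, $\kappa\ge\varepsilon/5$ if $\varepsilon\le1$, and $\kappa\ge\tanh(1/4)>1/5$ otherwise. Thus $nH\kappa^2\ge n_\varepsilon/25$. ∎

**Proof of Theorem 2.** Privacy was verified in Section 3.3. By construction, $\hat h\hat m\ge0$. Wherever $\hat h\ne h^*$, we therefore have $m\hat m\le0$ and $|m|\le|m-\hat m|$. This proves the first inequality. For the second, fix $\omega\in\mathcal W(T)$.

*Step 1: a comparator for the classifier layers.* Define
$$\omega_0=\omega\,I\{|\omega|\le T(1)\},\qquad\omega_j=\omega\,I\{T(a_{j-1})<|\omega|\le T(a_j)\}\quad(1\le j\le J).$$
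The definition of $\mathcal W(T)$ gives
$$\|\omega_j\|_1\le2a_j,\qquad\|\omega_j\|_2^2\le2a_jT(a_j),\qquad\Big\|\omega-\sum_j\omega_j\Big\|_1\le a_J<2t.$$

If layer $j$ contains the whole ensemble, put $\tilde f_j=f_{\omega_j}$. Otherwise, let $b_1,\dots,b_{M_j}$ be its draws and put
$$f_j^0=\frac1{M_j}\sum_i\omega_j(b_i)f^{(b_i)},\qquad W_j=\frac1{M_j}\sum_i|\omega_j(b_i)|,\qquad\tilde f_j=\frac{2a_j}{\max\{2a_j,W_j\}}f_j^0 .$$
Then $\mathbb Ef_j^0(z)=f_{\omega_j}(z)$ and $\mathbb EW_j\le2a_j$. Both variables have variance at most $\|\omega_j\|_2^2/M_j\le2(\pi_jt)^2$. Also, $|\tilde f_j-f_j^0|\le(W_j-2a_j)_+$. Hence
$$\big(\mathbb E\|\tilde f_j-f_{\omega_j}\|_P^2\big)^{1/2}\le2\sqrt2\,\pi_jt.$$
Let $\tilde f=\sum_j\tilde f_j$. Since $\sum_{j=0}^J\pi_j=\frac12$,
$$\big(\mathbb E\|F-\tilde f\|_P^2\big)^{1/2}\le\rho:=\|F-f_\omega\|_P+4t.\tag{8}$$

The coefficients of $\tilde f_j$ have absolute sum at most $2a_j$. So $\tilde f_j=2a_j\sum_ex^*_{j,e}\,e$ for a probability vector $x_j^*$, where unused mass is split equally between a classifier and its negative. This vector does not depend on the $n$ clients.

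*Step 2: a comparator for the link layer.* Extend $u$ to $[-4,4]$ by
$$\bar u(x)=\operatorname{clip}\big(u(\operatorname{clip}x)+x-\operatorname{clip}x\big).$$
This function is continuous and nondecreasing, with $\bar u(\pm4)=\pm1$. Since $\psi(x)\ge\min\{x,1\}$,
$$|\bar u(x)-\bar u(x')|\le\min\{2,\ \psi(|x-x'|)+|x-x'|\}\le2\psi(|x-x'|).\tag{9}$$
The sets $I_l=\{x:\lfloor G\bar u(x)\rfloor=l\}$, for $l=-G,\dots,G$, are nonempty consecutive intervals that partition $[-4,4]$. Put $v_l^*=|I_l|/8$ and $\hat F=4\sum_lv_l^*\chi_l$.

Suppose $\hat m(z)=l/G$. Then $\hat F(z)$ equals the midpoint of $I_l$ plus $\frac12|I_l|\chi_l(z)$, so it lies in the closure of $I_l$. Therefore
$$|\bar u(\hat F)-\hat m|\le1/G\le t^2.\tag{10}$$

*Step 3: combining the layers.* By (5),
$$\sum_{j=0}^J2a_j\langle x_j,\gamma\rangle+4\langle v,\gamma\rangle=0$$
in every round. With $x_j^*$ and $v^*$ in place of $x_j$ and $v$, the same expression is the integral of $(m-\hat m)(\tilde f-\hat F)$ under $P_Z$. From now on, expectations also cover an independent $Z\sim P_Z$. Lemma 8 gives
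$$\mathbb E\big[(m-\hat m)(\tilde f-\hat F)\big]\le\frac{100}{\sqrt{n_\varepsilon}}\Big\{\sum_{j=0}^J2a_j\sqrt{\frac{N_j}{\pi_j}}+4\sqrt{2N_\star}\Big\}.$$
By (7) and the choice of $\pi_j$, the sum over $j$ is at most
$$4t\sum_jV_j^{1/2}\pi_j^{-3/2}=2^{7/2}\,tV^{3/10}\sum_jV_j^{1/5}\le12t\sqrt V.$$
Since $V\ge t^{-4}$, the last term in braces is at most $13/t\le13t\sqrt V$. Using (10) and $|\tilde f-\hat F|\le8$, we obtain
$$\mathbb E\big[(m-\bar u(\hat F))(\tilde f-\hat F)\big]\le\delta:=2500\,t\sqrt{V/n_\varepsilon}+8t^2.\tag{11}$$

*Step 4: from residual correlation to risk.* Let
$$\Delta_m=|m-\bar u(\hat F)|,\qquad\Delta_F=|F-\hat F|,\qquad\xi=|F-\tilde f|.$$
Since $m=\bar u(F)$ and $\bar u$ is nondecreasing, $(m-\bar u(\hat F))(F-\hat F)=\Delta_m\Delta_F$. So (11) implies
$$\mathbb E[\Delta_m\Delta_F]\le\delta+\mathbb E[\Delta_m\xi].$$
By (9), $\Delta_m\le2\psi(\Delta_F)$. Considering the cases $\Delta_F\ge2\xi$ and $\Delta_F<2\xi$ gives
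$$\Delta_m\xi\le\tfrac12\Delta_m\Delta_F+2\xi\psi(2\xi).$$
Concavity gives $\psi(x)\le(1+x/\rho)\psi(\rho)$. With (8), this yields $\mathbb E[\xi\psi(2\xi)]\le3\rho\psi(\rho)$. Therefore
$$\mathbb E[\Delta_m\Delta_F]\le2\delta+12\rho\psi(\rho).$$
Considering the cases $\Delta_F\le\rho$ and $\Delta_F>\rho$ gives $\Delta_m\le2\psi(\rho)+\Delta_m\Delta_F/\rho$. By (10) and $\rho\ge t$,
$$\mathbb E|m-\hat m|\le14\psi(\rho)+2\delta/t+t^2.$$
The theorem follows because $\psi(\rho)\le\psi(\|F-f_\omega\|_P)+4\psi(t)$ and $t\le\psi(t)$. ∎

### A.2 The lower bound

The first lemma is the inequality of Jayram (2009).

**Lemma 9.** Let $L_1,\dots,L_n\ge0$ be random variables with $\mathbb E\prod_{i\in A}L_i=1$ for every $A\subseteq\{1,\dots,n\}$. Then
$$\mathbb E\Big(1-\prod_i\sqrt{L_i}\Big)^2\le4\sum_i\mathbb E\big(1-\sqrt{L_i}\big)^2.$$

**Proof.** By adding variables equal to one, assume that $n$ is a power of two. Let $U_A=1-\prod_{i\in A}\sqrt{L_i}$, so that $\mathbb EU_A^2=2\mathbb EU_A$. For disjoint sets, $U_{A\cup A'}=U_A+U_{A'}-U_AU_{A'}$, and hence
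$$\mathbb EU_{A\cup A'}^2=\mathbb E(U_A-U_{A'})^2.$$
Take a partition into an even number $N$ of blocks. The sum of $(U_A-U_{A'})^2$ over unordered pairs of blocks is at most $N\sum_AU_A^2$. A uniformly random perfect matching contains each pair with probability $1/(N-1)$. So the blocks can be merged in pairs while multiplying $\sum_A\mathbb EU_A^2$ by at most $N/(N-1)$.

Start from singletons and repeat. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

**Lemma 10.** Let $1\le k\le d$ and $0<\sigma\le\frac12$. Let $\theta$ be uniform on the vectors in $\{-1,0,1\}^d$ with exactly $k$ nonzero entries. Under $P_\theta$, let $Z$ be uniform on $\{-1,1\}^d$, with
$$m_\theta(z)=\sigma\operatorname{clip}\big(\langle\theta,z\rangle/\sqrt k\big).$$
If $\sigma^2n_\varepsilon\le2^{-13}k(d-k+1)$, then every $\varepsilon$-LDP protocol has $\mathbb EL_{P_\theta}(\hat h,h^*)\ge\sigma/16$ on average over $\theta$.

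**Proof.** Norms refer to the uniform law on the cube.

*Step 1: reduction to the posterior mean.* Let $S=\langle\theta,Z\rangle/\sqrt k$, so that $\mathbb ES^2=1$ and $\mathbb ES^4\le3$. Since $\min\{1,|x|\}\ge x^2-x^4/4$, we have $\mathbb E|m_\theta(Z)|\ge\sigma/4$. Let $\bar m=\mathbb E[m_\theta\mid\tau]$. As $\hat h$ is a function of $\tau$,
$$\mathbb EL_{P_\theta}(\hat h,h^*)\ge\tfrac12\Big\{\frac\sigma4-\big(\mathbb E\|\bar m\|_2^2\big)^{1/2}\Big\}.\tag{12}$$

*Step 2: reduction to single signs.* For a vector $\vartheta\in\{-1,0,1\}^d$ with $k-1$ nonzero entries, define $A_\vartheta$ and $D_\vartheta$ by
$$A_\vartheta(z)\pm D_\vartheta(z)=\sigma\operatorname{clip}\big((\langle\vartheta,z\rangle\pm1)/\sqrt k\big).$$
Then $|A_\vartheta|\le\frac12$ and $|D_\vartheta|\le\sigma/\sqrt k$. For every $b$ with $\vartheta_b=0$, writing $\mathbf e_b$ for the $b$th unit vector,
$$m_{\vartheta\pm\mathbf e_b}=A_\vartheta\pm z_bD_\vartheta .\tag{13}$$

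For a function $f$ on the cube, let $\partial_bf(z)$ be half the difference between $f(z)$ and its value with $z_b$ flipped. The function $\bar m$ is odd, so it has mean zero. Expanding in characters gives $\|\bar m\|_2^2\le\sum_b\|\partial_b\bar m\|_2^2$.

Let $\theta^{-b}$ be $\theta$ with entry $b$ set to zero, and put $\bar\theta_b=\mathbb E[\theta_b\mid\tau,\theta^{-b}]$. If $\theta^{-b}$ has $k$ nonzero entries, then $\partial_bm_\theta=0$ and $\bar\theta_b=0$. Otherwise (13) gives $\partial_bm_\theta=\theta_bz_bD_{\theta^{-b}}$. By conditional Jensen,
$$\mathbb E\|\bar m\|_2^2\le\frac{\sigma^2}k\sum_b\mathbb E\bar\theta_b^2 .$$

Let $p_{b,\pm}$ be the transcript density under $P_{\vartheta\pm\mathbf e_b}$. Then
$$\mathbb E\big[\bar\theta_b^2\mid\theta^{-b}=\vartheta\big]=\frac12\int\frac{(p_{b,+}-p_{b,-})^2}{p_{b,+}+p_{b,-}}\le\int\big(\sqrt{p_{b,+}}-\sqrt{p_{b,-}}\big)^2=:\Gamma(\vartheta,b).$$
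Each event $\{\theta^{-b}=\vartheta\}$ with $\vartheta_b=0$ has probability $2^{1-k}/\binom dk$. There are $2^{k-1}\binom d{k-1}$ vectors $\vartheta$. Consequently,
$$\mathbb E\|\bar m\|_2^2\le\frac{\sigma^2}{d-k+1}\max_\vartheta\sum_{b:\vartheta_b=0}\Gamma(\vartheta,b).\tag{14}$$

*Step 3: the information in the transcript.* Fix $\vartheta$. Below, $b$ ranges over its zero entries. Let $Q$ have a uniform feature and regression function $A_\vartheta$. This distribution does not depend on $b$. By (13),
$$\frac{dP_{\vartheta\pm\mathbf e_b}}{dQ}=1\pm\zeta_b,\qquad\zeta_b=z_b\,\frac{yD_\vartheta(z)}{1+yA_\vartheta(z)}.$$
Under $Q$, these coordinates $z_b$ are independent uniform signs. They are independent of the displayed fraction, which is bounded in absolute value by $w=2\sigma/\sqrt k$. Hence, for every vector $\lambda$,
$$\log\mathbb E_Qe^{\langle\lambda,\zeta\rangle}\le w^2\|\lambda\|_2^2/2.\tag{15}$$

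Let $p_0$ be the transcript density when all records have law $Q$. For $\tau$ with $p_0(\tau)>0$, put
$$\bar\phi_i=\frac{\phi_i(\tau,\cdot)}{\mathbb E_Q\phi_i(\tau,\cdot)},\qquad\delta_{i,b}(\tau)=\mathbb E_Q[\bar\phi_i\zeta_b].$$
Privacy implies that $\bar\phi_i\le e^\varepsilon$ and that the range of $\bar\phi_i$ has length at most $e^\varepsilon-1$. Therefore
$$\mathbb E_Q[\bar\phi_i\log\bar\phi_i]\le\min\{\varepsilon,\operatorname{Var}_Q\bar\phi_i\}\le\min\{\varepsilon,(e^\varepsilon-1)^2/4\}\le\min\{\varepsilon,\varepsilon^2\}.$$
Jensen's inequality gives $\langle\lambda,\delta_i\rangle\le\mathbb E_Q[\bar\phi_i\log\bar\phi_i]+\log\mathbb E_Qe^{\langle\lambda,\zeta\rangle}$. Taking $\lambda=\delta_i/w^2$ and using (15),
$$\sum_b\delta_{i,b}(\tau)^2\le2w^2\min\{\varepsilon,\varepsilon^2\}.\tag{16}$$

For a set $A$ of clients, $p_0\prod_{i\in A}(1\pm\delta_{i,b})$ is the transcript density when those clients draw from $P_{\vartheta\pm\mathbf e_b}$ and the others from $Q$. It integrates to one. So Lemma 9 applies under $p_0$ with $L_i=1\pm\delta_{i,b}$. Since $(1-\sqrt{L_i})^2\le\delta_{i,b}^2$,
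$$\Gamma(\vartheta,b)\le2\sum_\pm\int\big(\sqrt{p_{b,\pm}}-\sqrt{p_0}\big)^2\le16\sum_i\int\delta_{i,b}^2\,p_0 .$$
By (16), the sum over $b$ is at most $128\sigma^2n_\varepsilon/k$. Now (14) gives
$$\mathbb E\|\bar m\|_2^2\le\frac{128\sigma^4n_\varepsilon}{k(d-k+1)}\le\frac{\sigma^2}{64},$$
and (12) completes the proof. ∎

**Proof of Theorem 3.** Write $a=a_j$ and $d_0=\min\{B,aT(a)/t^2\}$. Then $d_0\ge a^2/t^2\ge1$. Choose $d=\lceil d_0\rceil$ and $k=\lceil a^2/(2t^2)\rceil$. These satisfy
$$k\le d\le\min\{B,2d_0\},\qquad\frac{a^2}{2t^2}\le k\le\frac{a^2}{t^2},\qquad k(d-k+1)\ge\frac{kd}2\ge\frac{V_j}4.$$

Let $\mathcal Z=\{-1,1\}^d$, and take the coordinate functions as weak classifiers. If $B=\infty$, give each of them mass $1/d$. If $B<\infty$, repeat each $\lfloor B/d\rfloor$ times and fill the remaining places with constant classifiers. In both cases, each coordinate has the same mass $p\ge1/(2d)$.

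Given $\theta$ as in Lemma 10, let $\omega$ equal $a\theta_b/(8kp)$ on the copies of coordinate $b$, and zero elsewhere. Then
$$\|\omega\|_1=\frac a8,\qquad\|\omega\|_\infty\le\frac{ad}{4k}\le\frac{d_0t^2}a\le T(a),\qquad f_\omega(z)=\frac{a\langle\theta,z\rangle}{8k}.$$
Since $T$ is nonincreasing, the first two bounds imply $\omega\in\mathcal W(T)$.

Set $\sigma=2^{-8}\min\{1,\psi(t),\sqrt{V_j/n_\varepsilon}\}$ and $u(x)=\sigma\operatorname{clip}(8\sqrt k\,x/a)$. Then $u\circ f_\omega=m_\theta$. Because $\sqrt k/a\le1/t$ and $\psi$ is concave,
$$|u(x)-u(x')|\le8\sigma\min\{1,|x-x'|/t\}\le\psi(|x-x'|),$$
so $u$ is a $\psi$-link. Finally,
$$\sigma^2n_\varepsilon\le2^{-16}V_j\le2^{-14}k(d-k+1).$$
By Lemma 10, some $\theta$ has expected excess risk at least $\sigma/16$. Neither $u$ nor $P_Z$ depends on $\theta$. ∎

### A.3 The corollaries

**Proof of Corollary 4.** Take $T\equiv K=B/B_0$. Then $V_0=\min\{Bt^{-2},Kt^{-4}\}$ and $V_j\le4^{-j}V_0$, so $V\le CV_0$. Choose
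$$t=\min\big\{(B/n_\varepsilon)^{1/(2s+2)},\ (K/n_\varepsilon)^{1/(2s+4)}\big\}.$$
The assumptions give $B^{-1/2}\le t\le1$, and this choice gives $V_0/n_\varepsilon=t^{2s}$. Apply Theorem 2, and Theorem 3 with $j=0$. ∎

**Proof of Corollary 5.** For part 1, take $T(a)=Ka^{1-q}$, so that $V_j=Ka_j^{4-q}t^{-4}$. There are three cases.

- If $q<4$, then $V\asymp V_0=Kt^{-4}$.
- If $q>4$, then $V\asymp V_J\asymp Kt^{-q}$.
- If $q=4$, then $V=(J+1)^5V_0$.

The weights in Theorem 3 belong to the class, because $\int|\omega|^rd\Pi\le a_jT(a_j)^{r-1}=K^{r-1}$. Apply both theorems with $t=(K/n_\varepsilon)^{1/(2s+\max\{4,q\})}$.

For part 2, take $T(a)=e^{\Lambda/a}$. With $t=2\Lambda/\log n_\varepsilon$, we have $V\le(J+1)^5t^{-4}\sqrt{n_\varepsilon}$. Since $1/t\le\log n_\varepsilon$, this gives $\sqrt{V/n_\varepsilon}\le Ct$, and Theorem 2 yields the upper bound.

For the lower bound, take $t=\Lambda/(2\log n_\varepsilon)$ and $j=J$. Then $V_J\ge T(a_J)\ge n_\varepsilon$. The weights in Theorem 3 satisfy $\int|\omega|\log_+|\omega|\,d\Pi\le a_J\log T(a_J)=\Lambda$. ∎

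**Proof of Corollary 6.** Treat the ensemble as having size $\infty$. Consider all pairs $(K,t)$ for which $K$ and $1/t$ are powers of two in $[1,2n_\varepsilon]$. There are $N=O(\log^2n_\varepsilon)$ pairs. If $n<2N$, then $n_\varepsilon$ is bounded and the claim is trivial.

Otherwise, for each pair, run Algorithm 1 with $T(a)=K/a^3$ on $\lfloor n/(2N)\rfloor$ fresh clients. Estimate the accuracy of its output on as many further clients, using (4) with $\hat m=0$. Return the classifier with the highest estimate.

Each estimate is unbiased with variance $O(N/n_\varepsilon)$. The expected largest error, and hence the cost of selection, is $O(N/\sqrt{n_\varepsilon})$.

Given $\omega$ and $t$, round $\max\{1,\|\omega\|_{4/3}^4\}$ and $t$ up to powers of two, $K$ and $t'$. If this pair is outside the grid, the claimed bound is trivial. Otherwise $\omega\in\mathcal W(T)$ for its run, and $V\le CKt^{-4}\log^5n_\varepsilon$. Theorem 2 gives the inequality.

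For consistency, fix $\alpha>0$ and a bounded $\omega'$, not necessarily normalized, with $\|m-f_{\omega'}\|_P\le\alpha$. Let $A=\max\{1,\|\omega'\|_\infty\}$. Apply the inequality with
$$F=m/A,\qquad\omega=\omega'/A,\qquad u(x)=\operatorname{clip}(Ax),\qquad\psi(x)=Ax,\qquad t=n_\varepsilon^{-1/6}.$$
The limit superior of the expected excess risk is at most $C\alpha$, and $\alpha$ is arbitrary. ∎

**Proof of Corollary 7.** Since $\|\beta\|_{L^1}\le\|\beta\|_{L^r}\le1$, the upper bound is Corollary 5 with $K=s=1$. For the lower bound, identify $z\in\{-1,1\}^d$ with the curve equal to $z_i$ on $[(i-1)/d,i/d)$. Point evaluations then form the ensemble used in the proof of Theorem 3 for $B=\infty$, with $\beta=\omega$. ∎
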